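# Betting on Scale: How the Taxonomy Limits Forecasts of Accuracy-Specificity Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recognition system is tested on the categories that have been collected, but it is meant for many more. We study how well the optimal accuracy-specificity trade-off on $M$ categories can be forecast from a benchmark with $K\le M$ categories. We assume that categories are drawn independently from one population, that the taxonomy has VC dimension at most $d$, and that posterior probabilities are known on the benchmark. Our algorithm, Reweighted Arrivals for Category Extrapolation (RACE), uses one image per category. At any fixed accuracy guarantee below 100%, it forecasts the optimal normalized information gain with expected error $O(\sqrt{dM/(K\ln K)})$. We prove that this rate, capped at one, is minimax optimal for guarantees of at least 75%, provided that $K$ is large, $M/K$ exceeds a constant and $d\ge 7\ln\ln K$. For every $d=o(\ln K)$, which includes trees, the worst-case forecasting horizon is of order $K\ln K/d$.

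## 1. Introduction

Every recognition benchmark is a sample of the visual world. Deng, Krause, Berg and Fei-Fei [4] asked whether a computer can name everything in that world and hardly ever be wrong. Their classifier retreats to a broader concept when it is unsure, and their DARTS algorithm makes it as informative as a prescribed accuracy allows. Their evidence came from datasets with up to about ten thousand categories, while their question concerns a world that may hold orders of magnitude more. What does an experiment on $K$ categories say about the best trade-off on $M$?

A new category may change nothing. It may resemble a close relative, so that the classifier gives up a little specificity. Or it may resemble something unrelated, and push the classifier to the root. A forecast must therefore predict how many look-alikes an image will have, and also whether they will fit under one informative concept. The second property is a joint one, and the benchmark contains only a few of the look-alikes.

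This paper determines *how accurately the optimal trade-off can be forecast, and how the answer depends on the taxonomy*. We take the categories to be independent draws from a population, and the benchmark posteriors to be known. If the concepts have VC dimension at most $d$, the minimax error at a fixed accuracy guarantee in $[3/4,1)$ is

$$\Theta\left(\min\left\{1,\ \sqrt{\frac{d\,M}{K\ln K}}\right\}\right).$$

The upper bound holds for all $d\ge1$ and $M\ge K$. The lower bound needs large $K$, a sufficiently large constant lower bound on $M/K$, and $d\ge7\ln\ln K$.

The rate has a simple reading. The benchmark is worth about $m=K\ln K/M$ draws per image from the posterior of the large problem, and $m$ draws determine the probability of the best concept to within $\sqrt{d/m}$. In the worlds used for the lower bound, flat accuracy at a constant multiple of $K$ can be forecast with polynomially small error. The hedged optimum cannot be forecast to better than order $\sqrt{d/\ln K}$, for $d\le\ln K$.

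Our contributions, in this model, are: (1) the RACE algorithm, which forecasts the whole trade-off curve without knowing $d$; (2) the matching lower bound above; and (3) a proof, for every $d$, that beyond a large multiple of $K\max\{1,\ln K/d\}$ categories a benchmark can fail to distinguish nearly perfect recognition from nearly useless recognition.

## 2. Related Work

The trade-off and its Lagrangian solution are due to [4], where the set of categories is fixed. Forecasting across numbers of categories was studied by Kay et al. [8], Zheng, Achanta and Benjamini [19], and Slavutsky and Benjamini [13]. We adopt the sampling model of [19]. Those works forecast the flat accuracy of a given scoring rule, which is a moment of a one-dimensional distribution. Our problem differs in two ways: (1) the target is the optimum of a constrained problem; (2) it depends on how the competing categories are jointly placed in a hierarchy.

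The closest guarantees concern unseen species. Building on Good and Toulmin [7] and Efron and Thisted [5], Orlitsky, Suresh and Wu [10] showed that $K$ samples predict the number of species in $M\ge 2K$ samples with normalized error $K^{-\Omega(K/M)}$, and that the horizon $K\ln K$ is optimal. See also [16, 11, 6]. Our weights are a shifted form of the Efron–Thisted weights. We apply them to sets of competing categories, which we count by the sampling method of Clarkson and Shor [3]. The square-root rate and the dependence on $d$ have no counterpart in the species problem.

Our lower bounds use moment matching, as in [2, 18]. The quadratically spaced support points follow Špalek [14], and one construction uses Shamir's secret sharing [12].

## 3. Formulation

A *world* consists of a distribution $\Pi$ on a standard Borel space $\Theta$ of categories, jointly measurable image densities $p_\theta(x)$, and a countable family $\mathcal T$ of measurable subsets of $\Theta$, called *concepts*. Its *dimension* is the VC dimension of $\mathcal T$. A tree has dimension at most 2. If no category belongs to more than $h$ concepts, the dimension is at most $1+\log_2h$.

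A problem with $M$ categories is obtained by drawing $\theta_1,\dots,\theta_M$ independently from $\Pi$. Its nodes are the root $\{1,\dots,M\}$, the leaves $\{i\}$, and the nonempty sets $\{i:\theta_i\in A\}$ for $A\in\mathcal T$. Inclusion makes these a directed acyclic graph. The label $Y$ is uniform on the leaves, and the image $X$ has density $p_{\theta_Y}$. As in [4], the reward of a node $v$ is its normalized information gain

$$r_v=1-\ln|v|/\ln M .$$

A possibly randomized classifier $f$ has accuracy $\Phi(f)=\Pr(Y\in f(X))$ and gain $R(f)=\mathbb E\,r_{f(X)}[Y\in f(X)]$, where $[\cdot]$ is an indicator. The optimal trade-off is

$$G_M(\epsilon)=\sup\{R(f):\Phi(f)\ge1-\epsilon\},\qquad 0<\epsilon\le1. \tag{1}$$

It is a function of the $M$ sampled categories.

A *benchmark* is a problem with $K\le M$ categories from the same world. It may be part of the large problem or independent of it. A forecaster sees the node sets of the benchmark, one independent image from each category, and the posterior over the $K$ leaves for each of these images. It outputs a curve $\hat G$.

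We write $c,C$ for positive constants, absolute unless stated otherwise. We use four standard facts. The first two concern $k\ge2$ independent points and a class of sets with VC dimension at most $d$, where $d\ge1$. The last two concern a Poisson process $\Xi$ with finite intensity measure $\mu$.

- **(V1)** The expected largest difference between the frequency and the probability of a set is at most $C\sqrt{d/k}$ [17, Thm. 8.3.23].
- **(V2)** With probability at least $1-1/k$, for every set, its count and its expected count are each at most twice the other plus $Cd\ln k$. This follows from [1, Thm. 5.1] and Sauer's lemma.
- **(P1)** $\mathbb E\sum_{B\subseteq\Xi,\,|B|=b}f(B,\Xi\setminus B)=\frac1{b!}\int\mathbb Ef(B,\Xi)\,\mu^b(dB)$ [9, Thm. 4.4].
- **(P2)** $\operatorname{Var}f(\Xi)\le\int\mathbb E\,(f(\Xi+\delta_\theta)-f(\Xi))^2\,\mu(d\theta)$ [9, Thm. 18.7].

## 4. The RACE Algorithm

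RACE forecasts the Lagrange dual of (1). For $\alpha\in[0,1]$, let

$$U(\alpha)=\mathbb E_X\max_v\,(\alpha+(1-\alpha)r_v)\,p(v|X),$$

where $p(v|x)$ is the posterior probability of $v$ in the large problem. This is the rescaled value of the DARTS rule, and it is 1-Lipschitz in $\alpha$. The achievable pairs $(\Phi,R)$ form a convex set and the root is strictly feasible, so strong duality gives

$$G_M(\epsilon)=\min_{0\le\lambda\le1/\epsilon}\Big\{(1+\lambda)\,U\Big(\frac{\lambda}{1+\lambda}\Big)-\lambda(1-\epsilon)\Big\}. \tag{2}$$

The restriction to $\lambda\le1/\epsilon$ is harmless, because the expression is at least $\lambda\epsilon$ everywhere and at most 1 at $\lambda=0$.

Two difficulties remain: (1) the posterior depends on all $M$ categories at once, and (2) most of them are missing. We deal with these in turn.

### 4.1. Replacing the Posterior by a Few Draws

Set

$$n=\lfloor K/4\rfloor,\quad t=M/n,\quad L=\lfloor(\ln n)/20\rfloor,\quad a=\lfloor L/(16t)\rfloor,\quad m=a-1 .$$

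We reserve $n$ *reference* categories to estimate rewards. If $N_A$ of them lie in a concept $A$, put $\rho_A=1-\ln(1+N_A)/\ln M$. Put $\rho=0$ at the root and $\rho=1$ at the leaves. For a list of $m$ categories, with repetitions allowed, define

$$g_\alpha=\max_v\ (\alpha+(1-\alpha)\rho_v)\cdot(\text{fraction of the list in }v)\ \in[0,1], \tag{3}$$

where $v$ ranges over the root, the leaves and the concepts. Applied to $m$ posterior draws, $g_\alpha$ approximates the maximum in $U(\alpha)$.

We generate the draws by exponential races. Let $\bar p=\int p_\theta\,d\Pi$ and $\ell_\theta=p_\theta/\bar p$. Given an image $x$, a category $\theta$ *arrives* in race $j$ at time $E_j/\ell_\theta(x)$. The clocks $E_j$ are independent standard exponentials, drawn afresh for every category and image. The winners of $m$ races are independent draws from the posterior over the contestants. The order of arrival can be computed from the benchmark posteriors, and finite arrival times are almost surely distinct.

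### 4.2. Reweighting the Races

Fix a *probe*, meaning a category together with its image, and a set $\Xi$ of *rival* categories. The probe takes part in every race. Call $B\subseteq\Xi$ a *basis* if each member of $B$ wins at least one race when only $B$ and the probe compete. A basis has at most $m$ members and may be empty. Write $g_\alpha(B)$ for (3) evaluated on the $m$ winners.

A rival *beats* $B$ if it arrives before all of $B$ and the probe in some race. Let $h(B)$ be the number of such rivals. The rivals that win in the full field are exactly $B$ if and only if $B$ is a basis and $h(B)=0$.

In a field $t$ times larger, a configuration of $b$ rivals occurs $t^b$ times as often, but it is more likely to be beaten. We account for both effects with the statistic

$$\psi_\alpha=\sum_{\text{bases }B\subseteq\Xi}t^{|B|}\,\varphi_{h(B)}\,g_\alpha(B),\qquad \varphi_j=(1-t)^j\Pr\big(\mathrm{Bin}(L,1/t)>j+2a\big). \tag{4}$$

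Note that $\varphi_j=0$ for $j>J:=L-2a-1$.

**Algorithm 1** RACE

1. Draw $N\sim\mathrm{Poi}(n)$. If $m<1$ or $N>2n$, return $\hat G=0$.
2. Take disjoint sets of $n$ reference categories, $n$ probes and $N$ rivals from the benchmark, by index. Compute the rewards $\rho$.
3. For each probe, run $m$ races on its image against the rivals.
4. For $\alpha\in\{0,1/L,\dots,1\}$, let $\hat U(\alpha)$ be the average of $\psi_\alpha$ over the probes. Interpolate linearly.
5. Return (2) with $\hat U$ in place of $U$, clipped to $[0,1]$.

We show below that each probe has at most $2^L\le K$ bases with $h(B)\le J$. They can be listed by repeatedly deleting a current winner, since the deleted rivals are exactly those that beat the resulting basis. The running time is thus polynomial in the size of the benchmark.

### 4.3. Error of RACE

**Theorem 4.1.** *Let $d\ge1$ and $M\ge K\ge16$. In every world of dimension at most $d$, RACE with exact benchmark posteriors satisfies*

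$$\mathbb E\sup_{0<\epsilon\le1}\ \epsilon\,\big|\hat G(\epsilon)-G_M(\epsilon)\big|\ \le\ C\sqrt{\frac{dM}{K\ln K}} .$$

Both curves take values in $[0,1]$, so we may assume that $dM/(K\ln K)$ is below a small constant. Then $K$ is large, $d,t,m\le\ln K$, and $m\ge cK\ln K/M$. We ignore the event $N>2n$, which has probability at most $(e/4)^n$. The rivals then form a Poisson process with intensity $n\Pi$.

Until the last step, we take the large problem to be independent of the benchmark. Given the reference categories, let $F_\alpha$ be the expected value of $g_\alpha$ on the winners when a random probe meets $\mathrm{Poi}(M)$ fresh rivals.

**Lemma 4.2.** *$\mathbb E\max_\alpha|U(\alpha)-F_\alpha|\le C\sqrt{d/m}$, where $\alpha$ ranges over the grid.*

*Proof.* Apply (V2) to the reference sample and to the large problem. With probability at least $1-2/n$, the following holds for every concept $A$ that defines a nonempty node $v$. The numbers $1+N_A$ and $1+n\Pi(A)$ are within a factor $Cd\ln K$ of each other, and so are $|v|$ and $1+M\Pi(A)$. Since $d,t\le\ln K$, this gives $|\rho_A-r_v|\le C\ln\ln K/\ln K$.

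For a problem with $k$ categories, let $\Gamma_\alpha(\theta_1,\dots,\theta_k)$ be the expectation of $g_\alpha$ on $m$ posterior draws for a random image. By (V1), applied to concepts and to leaves, on the event above

$$\sup_\alpha|U(\alpha)-\Gamma_\alpha(\theta_1,\dots,\theta_M)|\le C\sqrt{d/m}+C\ln\ln K/\ln K .$$

Next delete category $i$. We can keep the same image and the same race winners unless $i$ is the true label or wins a race. The label and each winner are marginally uniform. Deletion therefore changes $\Gamma_\alpha$ by at most $(m+1)/k$.

By the Efron–Stein inequality, $\Gamma_\alpha(\theta_1,\dots,\theta_M)$ has standard deviation at most $(m+1)/\sqrt M$, given the reference sample. Its mean differs from the mean for $k$ categories by at most $2(m+1)|k-M|/M$. For $k\ge M/2$ this follows by summing the deletion bound, and for $k<M/2$ it is trivial. Taking $k=1+\mathrm{Poi}(M)$ gives

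$$\mathbb E|\Gamma_\alpha(\theta_1,\dots,\theta_M)-F_\alpha|\le4(m+1)/\sqrt M .$$

Sum this over the $L+1$ grid points. As $m\le\ln K$, every error term is $O(\sqrt{d/m})$. □

In the next two lemmas we fix $\alpha$ and the reference sample, and drop the subscript.

**Lemma 4.3.** *$|\mathbb E\psi-F|\le e^{-4a}$.*

*Proof.* Let $q(y)=\mathbb E\varphi_{\mathrm{Poi}(y)}$. We first show that $q(y)$ approximates $e^{-ty}$ with an error that decays in $ty$. The Laguerre polynomials $\mathcal L_k$ of order $2a$ satisfy [15, (5.1.6), (5.1.9), (5.4.1)]

$$\mathcal L_k(y)=\sum_{j\le k}\binom{k+2a}{k-j}\frac{(-y)^j}{j!},\qquad \sum_{k\ge0}z^k\mathcal L_k(y)=\frac{e^{-yz/(1-z)}}{(1-z)^{2a+1}}\quad(|z|<1),$$

$$e^{-y}y^a\mathcal L_k(y)=\frac1{k!}\int_0^\infty e^{-s}s^{k+a}\,\mathcal J_{2a}(2\sqrt{sy})\,ds ,$$

where $\mathcal J_{2a}$ is the Bessel function. Since $|\mathcal J_{2a}(x)|\le\min\{1,(x/2)^{2a}/(2a)!\}$, the integral gives

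$$e^{-y}|\mathcal L_k(y)|\le\min\Big\{\binom{k+2a}{k},\ \frac{a!}{y^a}\binom{k+a}{k}\Big\}. \tag{5}$$

Put $z=1-1/t$. In trials with success probability $1/t$, there are exactly $k$ failures before the $r$-th success with probability $\binom{k+r-1}{k}t^{-r}z^k$. Taking $r=j+2a+1$ shows that

$$\varphi_j=(-1)^j\,t^{-2a-1}\sum_{k=j}^Jz^k\binom{k+2a}{k-j}.$$

Hence $q(y)=t^{-2a-1}\sum_{k\le J}z^ke^{-y}\mathcal L_k(y)$. By the generating function, the same series summed over all $k$ equals $e^{-ty}$.

We bound the tail $k>J$ in both ways allowed by (5). The first gives the probability of more than $J$ failures before success number $2a+1$, which is $\omega:=\Pr(\mathrm{Bin}(L,1/t)\le2a)$. The second gives $a!/(ty)^a$ times the corresponding probability for success number $a+1$, which is at most $\omega$. Therefore

$$|q(y)-e^{-ty}|\le\omega\min\Big\{1,\frac a{ty}\Big\}^a\le\omega\,2^a\Big(1+\frac{ty}a\Big)^{-a}=\omega\,2^a\,\mathbb Ee^{-\xi ty}, \tag{6}$$

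where $\xi$ is a Gamma variable with shape $a$ and mean 1.

Now consider the joint law of a probe and $b$ independent rivals $B$, with their clocks. Let $\mu_b$ be this law, restricted to the event that $B$ is a basis and divided by $b!$. Let $u$ be the conditional probability that a fresh rival beats $B$. By (P1),

$$\mathbb E\psi=\sum_{b\le m}M^b\!\int g\,q(nu)\,d\mu_b,\qquad F=\sum_{b\le m}M^b\!\int g\,e^{-Mu}\,d\mu_b .$$

Every field has exactly one unbeaten basis, so (P1) also gives $\sum_bs^b\int e^{-su}d\mu_b=1$ for every $s>0$. We apply (6) and then this identity with $s=\xi M$:

$$|\mathbb E\psi-F|\le\omega2^a\,\mathbb E\sum_{b\le m}M^b\!\int e^{-\xi Mu}d\mu_b\le\omega2^a\,\mathbb E\max\{1,\xi^{-m}\}\le\omega\,8^a .$$

The last step uses $\mathbb E\xi^{-m}=a^a/a!\le e^a$. Finally, $\omega\le4^a\,\mathbb E2^{-\mathrm{Bin}(L,1/t)}\le4^ae^{-L/(2t)}\le4^ae^{-8a}$, and $32<e^4$. □

The probes share their rivals, so the terms of $\hat U$ are dependent. The next proof shows that no single rival matters to many probes.

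**Lemma 4.4.** *$\mathbb E|\hat U-\mathbb E\psi|\le Cn^{-1/8}$.*

*Proof.* Keep each rival independently with probability $1/2$. A basis $B$ becomes the set of winning rivals with probability $2^{-|B|-h(B)}$, and these events are disjoint. So at most $2^{m+J}\le2^L$ bases have $h(B)\le J$. Also $t^m\le2^L$ and $|\varphi_j|\le\mathbb E\,t^{\mathrm{Bin}(L,1/t)}\le2^L$. Thus

$$|\psi|\le H:=8^L\le n^{0.104}.$$

Let $s=n^{-3/4}$. Let $\psi'$ be (4) computed using only the rivals that arrive by time $s$ in at least one race. Call a race *slow* if, by time $s$, the probe has not arrived and at most $J$ rivals have.

If no race is slow, then $\psi'=\psi$. Indeed, a basis with some winning time above $s$ is beaten by more than $J$ retained rivals, so it contributes to neither sum. Any other basis is retained together with every rival that beats it.

Given the image $x$, the category of the probe has law $\ell_\theta(x)\Pi(d\theta)$. Independently, the number of rivals that arrive by time $s$ in a given race is Poisson with mean $y=n\int(1-e^{-s\ell_\theta(x)})\,d\Pi$. Since $ze^{-z}\le1-e^{-z}$, the probe is late with probability

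$$\int\ell_\theta(x)e^{-s\ell_\theta(x)}d\Pi\le y/(ns).$$

Moreover $y\Pr(\mathrm{Poi}(y)\le J)\le J+1\le L$. Each race is therefore slow with probability at most $L/(ns)$, and

$$\mathbb E|\psi-\psi'|\le2HmL\,n^{-1/4}.$$

Let $f(\Xi)$ be the expectation of $\psi'$ over the probe and all clocks, given the rival categories. An added rival $\theta$ is retained with probability at most $ms\,\mathbb E\ell_\theta(X)\le ms$, because $X$ has density $\bar p$. It changes $f$ by at most $2Hms$. By (P2), $f(\Xi)$ has standard deviation at most $2Hms\sqrt n=2Hm\,n^{-1/4}$.

Given $\Xi$, the $n$ copies of $\psi'$ are independent, so their average has conditional standard deviation at most $H/\sqrt n$. Adding the errors gives $\mathbb E|\hat U-\mathbb E\psi|\le7HmL\,n^{-1/4}\le Cn^{-1/8}$. □

*Proof of Theorem 4.1.* The three lemmas and the Lipschitz property give

$$\mathbb E\|\hat U-U\|_\infty\le 1/L+C\sqrt{d/m}+e^{-4a}+C(L+1)n^{-1/8}\le C\sqrt{dM/(K\ln K)} .$$

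By (2), $\epsilon|\hat G(\epsilon)-G_M(\epsilon)|\le2\|\hat U-U\|_\infty$. This proves the independent case.

In general, take a fresh large problem with curve $G'$ and a fresh benchmark with forecast $\hat G'$. Each of the pairs $(\hat G,G')$, $(\hat G',G')$ and $(\hat G',G_M)$ is independent. The triangle inequality gives the result with three times the constant. □

Although the weights in (4) are large, they do not magnify moderate errors in the likelihoods. Suppose the races use scores that depend only on $(\theta,x)$ and lie within a factor $\kappa\le K^{1/100}$ of $p_\theta(x)$. Let $\Delta$ be the expected total variation distance between the normalized scores and the true posterior in the large problem. Lemma 4.3 is unchanged. The probabilities of slowness and retention in Lemma 4.4 grow by at most a factor $\kappa$. In Lemma 4.2 the deletion bound grows by at most a factor $\kappa^2$, and the comparison of $U$ with $\Gamma$ acquires the term $\Delta$. These factors are absorbed, so Theorem 4.1 holds with $C\Delta$ added to its right side.

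## 5. Lower Bounds

The following results hold even for a forecaster that is given the benchmark categories $\theta_1,\dots,\theta_K$ and their image distributions.

**Theorem 5.1.** *Fix $\epsilon\in(0,1/4]$. There are $c,C,K_0$, depending only on $\epsilon$, with the following property. If $K\ge K_0$, $M\ge CK$ and $d\ge7\ln\ln K$ is an integer, then every forecaster has, in some world of dimension at most $d$,*

$$\mathbb E\,\big|\hat G(\epsilon)-G_M(\epsilon)\big|\ \ge\ c\min\Big\{1,\sqrt{\frac{dM}{K\ln K}}\Big\}.$$

**Theorem 5.2.** *Fix $\gamma\in(0,1/2)$. There are $C,K_0$, depending only on $\gamma$, with the following property. Let $K\ge K_0$, let $d\ge1$ be an integer, and let $M\ge CK\max\{1,(\ln K)/d\}$. Then there are two priors on worlds of dimension at most $d$ whose benchmarks are within total variation distance $\gamma$, and such that:*

1. *under the first, with probability at least $1-\gamma$, some classifier for the $M$ categories has accuracy 1 and gain at least $1-\gamma$;*
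2. *under the second, with probability at least $1-\gamma$, every classifier has gain at most $\gamma$.*

*For $d=1$ the hierarchies are trees of height at most two.*

Both proofs hide information in two layers. First, we build groups of look-alikes whose fit to the taxonomy cannot be seen from $m$ members. Second, we choose the group sizes so that the evidence from groups with more than $m$ benchmark members cancels.

It suffices to treat $d\le\ln K$, since a larger $d$ can be replaced by $\lfloor\ln K\rfloor$. In this section $m$ is a free parameter and $D=\lceil3\ln K\rceil$. We fix $\eta\in(0,1/4]$ and put $T=\lceil\sqrt{30/\eta}\,\rceil$. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly in $d$ and $M$. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value.

### 5.1. Hiding Groups from the Benchmark

**Lemma 5.3.** *For $m\ge1$, let $z_j=(Tj/m)^2$ for $j=m,\dots,m+D$. There is a signed measure $\sigma=\delta_1+\sigma'$, with $\sigma'$ supported on the $z_j$ and $\|\sigma'\|\le\eta$, such that $\int z^k\,d\sigma=0$ for $k=m,\dots,m+D$.*

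*Proof.* Let $l_j$ be the Lagrange interpolation polynomials for the points $z_j$, and put $\sigma'(\{z_j\})=-z_j^{-m}l_j(1)$. Interpolation is exact up to degree $D$, which gives the vanishing moments. For $r=m+D$,

$$\prod_{1\le i\le r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\le2 .$$

The same product over $m\le i\le r$, $i\ne j$, bounds $|l_j(1)|$. Removing the factors with $i<m$ gives $|l_j(1)|\le2j^{2m-2}/((m-1)!)^2$. Hence $|\sigma'(\{z_j\})|\le2(e/T)^{2m}m^2/j^2$. Summing over $j\ge m$ yields $\|\sigma'\|\le4m(e/T)^{2m}\le30/T^2\le\eta$. □

Fix a finite set $\mathcal Z$ and a family $\mathcal C$ of its subsets. A *grouped world* has finitely many groups. Each has a distinct tag in $[0,1]$, a probability mass, and a distribution $P$ on $\mathcal Z$. A category is a pair (tag, $\zeta$), obtained by drawing a group and then $\zeta\sim P$. Its image is its tag. The concepts are the sets $\{\text{tag}\}\times A$ with $A\in\mathcal C$.

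The posterior is thus uniform on the sampled members of one group. The best flat accuracy is the number of distinct groups sampled, divided by $M$. Forecasting it is exactly the species problem of [10].

Let $Q_+$ and $Q_-$ be two laws for a random distribution $P$. Write $Q_\pm^{(k)}$ for the law of $k$ independent draws from one $P\sim Q_\pm$.

**Lemma 5.4.** *Let $K$ be large, $1\le m\le D$, $2\le\Lambda\le(\ln K)^2$, and*

$$M\ge160\,T^2\Lambda KD/m^2. \tag{7}$$

*Suppose $Q_+^{(m)}$ and $Q_-^{(m)}$ are within total variation distance $K^{-2}$. Then there are priors $\mathcal P_+,\mathcal P_-$ on grouped worlds with the following properties.*

*(a) Each group has type $+$ or $-$. Given the masses and types, the distributions $P$ are drawn independently from the corresponding $Q_\pm$.*

*(b) Under $\mathcal P_\pm$, the groups of type $\pm$ have total mass at least $1-2\eta$.*

*(c) Every group has mass between $\Lambda/(2M)$ and $(\ln K)^5/M$.*

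*(d) The laws of $(\theta_1,\dots,\theta_K)$ under the two priors are within total variation distance $o(1)$.*

*Proof.* Take $\sigma$ from Lemma 5.3 and let $\nu=|\sigma|/\|\sigma\|$. For each atom $z$, independently create a Poisson number of groups with mean $M\nu(\{z\})/(\Lambda z)$. Give each a weight $\Lambda z/M$ and an independent uniform tag. Under $\mathcal P_+$ its type is the sign of $\sigma(\{z\})$, and under $\mathcal P_-$ it is the opposite sign. Draw the distributions as in (a). The masses are the weights divided by their sum $S$.

Put $y(z)=2K\Lambda z/M$. Every atom satisfies $1\le z\le4T^2D^2/m^2$, so (7) gives $y(z)\le D/20$. The sum $S$ has mean 1, and the groups with $z=1$ have expected total weight at least $1-\eta$. Both variances are at most $\max_z\Lambda z/M\le D/K$. So (b), (c) and $S\ge2/3$ hold with probability $1-o(1)$. We prove (d) and then condition on this event, which preserves (a) and changes the distance by $o(1)$.

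Draw $\mathrm{Poi}(2KS)$ categories. Equivalently, each group independently supplies $\mathrm{Poi}(y(z))$ members. The groups with at least one member form a Poisson process. For groups with exactly $k$ members, the two intensities on $\mathcal Z^k$ differ by

$$2K\,I_k\,\big(Q_+^{(k)}-Q_-^{(k)}\big),\qquad I_k=\frac1{\|\sigma\|}\int e^{-y(z)}\frac{y(z)^{k-1}}{k!}\,d\sigma(z).$$

Since $\sum_k|I_k|\le1$, the terms with $k\le m$ have total norm at most $4/K$.

For $k>m$, expand the exponential. Every resulting power of $y$ has degree at least $m$, and those of degree at most $m+D$ integrate to zero. Thus

$$\sum_{k>m}|I_k|\le\sum_{r>D}\frac{(D/10)^r}{r!}\le\sum_{r>D}(e/10)^r\le K^{-3}.$$

The intensities therefore differ by at most $8/K$ in norm. Coupling their common part shows that the two processes are within total variation distance $8/K$.

With probability $1-o(1)$ at least $K$ categories are drawn. Ordering them randomly and keeping the first $K$ gives an independent sample from the world. This proves (d). □

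Let $n_Y$ be the number of members of the true label's group in the large problem. Given a group of mass $p$, we have $n_Y\sim1+\mathrm{Bin}(M-1,p)$, and the members are independent draws from its $P$. Using $\mathbb E(1/n_Y\mid p)\le1/(Mp)$, Jensen's inequality and (c),

$$\mathbb E\frac1{n_Y}\le\frac2\Lambda,\qquad \mathbb E\frac{\ln n_Y}{\ln M}\le\frac{6\ln\ln K}{\ln K}. \tag{8}$$

Any correct concept has reward at least $1-\ln n_Y/\ln M$. We write $p^*(x)$ for the largest posterior probability of a leaf or a concept.

### 5.2. Optimality of the Rate

*Proof of Theorem 5.1.* Choose

$$\eta=\frac\epsilon{64},\quad C_2=\frac{2^{17}}{\epsilon^2},\quad C_1=640\,T^2C_2,$$

$$m=\max\Big\{d,\Big\lceil\frac{C_1K\ln K}M\Big\rceil\Big\},\quad \Lambda=C_2m,\quad \beta=\frac18\sqrt{\frac dm}.$$

For $M\ge C_1K$ and large $K$, the conditions on $m$ and $\Lambda$ in Lemma 5.4 hold, as does (7). Moreover $\beta\le1/8$ and $\beta\ge c\min\{1,\sqrt{dM/(K\ln K)}\}$. In particular, $\ln\ln K/\ln K=o(\beta)$.

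**The taxonomy.** Let $N=2^d$ and $\mathcal Z=\{0,1\}^N$, and let $\mathcal C$ consist of the $N$ sets $\{\zeta:\zeta_j=1\}$. A shattered set lies in one group, where the concepts cut out at most $2^d$ nonempty subsets. So the dimension is at most $d$.

Take $\sigma$ from Lemma 5.3 with parameter 1 in place of $m$. The measure $\sigma-\sigma(\mathbb R)\delta_0$ is supported on integers up to $W=T^2(D+1)^2$, and it annihilates all polynomials of degree at most $D$. Normalize its positive and negative parts to obtain distributions $\pi_+$ and $\pi_-$. They have the same first $D$ moments, and

$$\pi_+(0)=0,\qquad \pi_-(0)\ge\frac{1-\eta}{1+\eta}\ge1-2\eta .$$

To draw $P\sim Q_\pm$, draw $w\sim\pi_\pm$ and declare a uniformly random set of $w$ coordinates *biased*. This is possible because $W\le N$ for large $K$. Under $P$ the coordinates are independent, with mean $1/2+\beta$ if biased and $1/2$ otherwise.

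**The types look alike.** Take likelihood ratios with respect to $m$ draws of fair bits. A biased coordinate $j$ has ratio $1+\Delta_j$, where the $\Delta_j$ are independent and centered, with variance

$$\chi=(1+4\beta^2)^m-1\le e^{d/16}.$$

The likelihood ratio of $Q_\pm^{(m)}$ is

$$\sum_{I\subseteq\{1,\dots,N\}}\frac{\mathbb E_{\pi_\pm}\binom w{|I|}}{\binom N{|I|}}\ \prod_{j\in I}\Delta_j .$$

The coefficients agree for $|I|\le D$, and they always lie in $[0,(W/N)^{|I|}]$. The products are orthogonal. The squared $L^2$ distance between the two ratios is therefore at most $\sum_{k>D}(\chi W^2/N)^k$.

Now $\chi/N\le e^{-0.63d}\le(\ln K)^{-4.4}$, while $W^2=O((\ln K)^4)$. For large $K$ we have $\chi W^2/N\le1/8$, and the sum is at most $8^{-D}\le K^{-6}$. Hence Lemma 5.4 applies.

**The gain under $\mathcal P_-$.** Predicting a leaf or concept of posterior probability $p$ earns at most $p=(1-p)+2(p-1/2)$, and $1-p$ is the probability of error. Predicting the root earns nothing. So

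$$G_M(\epsilon)\le\epsilon+2\,\mathbb E_X(p^*(X)-1/2)_+ .$$

The true label's group has a biased coordinate with probability at most $4\eta$. By Hoeffding's maximal inequality, the largest positive deviation of a coordinate frequency from its mean has conditional expectation at most $\sqrt{\ln(N+1)/(2n_Y)}\le\sqrt{d/n_Y}$. A leaf has posterior probability at most $1/n_Y$. Averaging over the prior and the categories, (8) gives

$$\mathbb E(p^*-1/2)_+\le4\eta\beta+\sqrt{2d/\Lambda}+2/\Lambda\le\epsilon\beta/8 .$$

By Markov's inequality, $G_M(\epsilon)\le\epsilon(1+\beta)$ with probability at least $3/4$.

**The gain under $\mathcal P_+$.** Choose one biased coordinate in each group of type $+$. Let $f_1$ and $f_0$ be the fractions of the $M$ categories that lie in such a group and have the chosen coordinate equal to 1 and 0, respectively. If these groups have total mass $\mu\ge1-2\eta$, then with probability $1-o(1)$,

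$$f_1=\mu(1/2+\beta)+o(\beta),\qquad f_0=\mu(1/2-\beta)+o(\beta)\ge1/4 .$$

On an image from such a group, predict the chosen concept with probability $\epsilon/f_0\le1$, provided that its node is nonempty. In all other cases predict the root. The error is at most $\epsilon$. By (8) and Markov's inequality, rewards below 1 reduce the gain by only $o(\beta)$, with probability $1-o(1)$. With the same probability,

$$G_M(\epsilon)\ge\epsilon f_1/f_0-o(\beta)\ge\epsilon(1+3\beta).$$

**Combining the two.** By Lemma 5.4(d), any forecaster satisfies

$$\mathcal P_+\big(\hat G(\epsilon)\le\epsilon(1+2\beta)\big)+\mathcal P_-\big(\hat G(\epsilon)>\epsilon(1+2\beta)\big)\ge1-o(1).$$

Its probabilities of erring by at least $\epsilon\beta$ under the two priors thus sum to at least $3/4-o(1)$. Under one prior, and hence in some world, its expected error is at least $\epsilon\beta/3$. □

### 5.3. Beyond the Horizon

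*Proof of Theorem 5.2.* Let $q\ge d^2K^2$ be prime and $\mathcal Z=\mathbb F_q^2$. Let $\mathcal C$ consist of the graphs of polynomials of degree less than $d$. Any $d$ points on such a graph determine it, so no $d+1$ points are shattered. For $d=1$ the concepts are disjoint, and the hierarchy is a tree.

Under $Q_+$, let $P$ be uniform on a uniformly random member of $\mathcal C$. Under $Q_-$, let $P$ be uniform on $\mathbb F_q^2$. The first coordinates of $d$ draws are independent and uniform in both cases. When they are distinct, so are the second coordinates. Thus $Q_+^{(d)}$ and $Q_-^{(d)}$ are within distance $d^2/q\le K^{-2}$.

Apply Lemma 5.4 with $m=d$, $\eta=\gamma^2/5$ and $\Lambda=C_3d$, where $C_3$ is a large constant depending on $\gamma$. Condition (7) holds when $M\ge CK\ln K/d$. For large $K$, the benchmarks are within distance $\gamma$.

Under $\mathcal P_+$, the sampled members of each group of type $+$ form a node. Predict that node on its images, and the root elsewhere. This classifier never errs. By (8), its expected gain is at least $1-2\eta-o(1)\ge1-\gamma^2$.

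Under $\mathcal P_-$, every classifier has gain at most $\mathbb E_Xp^*(X)$. Within a group of type $-$, each of its concepts has probability $1/q$. By (V1) and (8),

$$\mathbb Ep^*\le2\eta+1/q+C\sqrt{2d/\Lambda}+2/\Lambda\le\gamma^2$$

when $C_3$ and $K$ are large. Markov's inequality gives both claims. □

## 6. Conclusion

For independently sampled categories with known benchmark posteriors, RACE forecasts the optimal trade-off at a fixed guarantee with error $O(\sqrt{dM/(K\ln K)})$. In the range of Theorem 5.1, no method does better by more than a constant factor. For $d=o(\ln K)$, the worst-case horizon is of order $K\ln K/d$, so the overlap among concepts limits how far an experiment can be carried.

These are results about orders of growth. Our constants are not tuned, and they give no numerical guarantee at present benchmark sizes. For $d<7\ln\ln K$, and in particular for trees, we have located the horizon, but the exact error rate inside it remains open.
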